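# Limits of Derandomization in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Even-Dar and Mansour proposed incremental Q-learning as a deterministic substitute for $\epsilon$-greedy exploration. We determine how far such a derandomization can go if the value of the executed strategy must converge to the optimum, with probability 1, on every communicating discounted MDP.

Our first result assigns to each such MDP an integer *depth* $D\le|S|$. Suppose that $D\ge2$ and that all mean rewards are below the largest allowed reward. Then every convergent strategy reads, for arbitrarily small $\epsilon$, at least $\epsilon^{-(D-1)}/(\ln\ln(1/\epsilon))^2$ random bits before it becomes permanently $\epsilon$-optimal. One strategy, which does not know $D$, needs only $O(\epsilon^{-(D-1)})$ bits. For $D=1$ the corresponding bounds are both $(1+o(1))\log_2(1/\epsilon)$.

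Our second result concerns Bernoulli bandits with a unique best action. For fixed $p>1$, strategies whose expected number of $\epsilon$-mistakes is $O(\epsilon^{-p})$ on every Bernoulli bandit need $\Theta(\ln t\,\ln\ln t)$ expected bits in $t$ steps, and we find the exact constant.

## 1 Introduction

An agent that wants to be sure of finding an optimal policy can never stop testing actions that look bad. The usual way to schedule these tests is to toss coins, as $\epsilon$-greedy exploration does. Even-Dar and Mansour [5] replaced the coins by counters. Their incremental Q-learning is deterministic, its estimates converge, and the frequency of its sub-optimal actions tends to zero.

Their Corollary 5.4 adds that the strategy is $\epsilon$-optimal from some time $T_\epsilon$ on. This is true of the policy that is greedy for the Q-values alone. It is not true of the behavior that the algorithm executes, because at infinitely many steps the history makes a sub-optimal action certain. Decaying $\epsilon$-greedy exploration avoids this, since each of its tests is unlikely at the step where it occurs.

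Some randomness is known to be necessary. Lattimore and Hutter [11] showed that no deterministic agent converges in this strong sense in general environments, and Cohen, Catt and Hutter [2] constructed a randomized agent that does. Recently Sukenik and Merlis [12] showed that every deterministic strategy has an infinite expected number of $\epsilon$-mistakes, for some $\epsilon$, on some Bernoulli bandit. These results separate no randomness from unlimited randomness. We ask how many random bits are needed, a question on which we know of no earlier bound.

Our first result counts the bits read up to time $T_\epsilon$. The answer is governed by a depth $D\le |S|$, computed from the transition graph and the set of optimal actions. For MDPs whose mean rewards are below the largest allowed reward, the cost is logarithmic in $1/\epsilon$ when $D=1$ and has exponent exactly $D-1$ when $D\ge2$. In the second case a series test decides exactly which regular budgets of bits suffice. If bits already read are treated as part of the history, the exponent becomes $D$.

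The lower bounds hold on each such MDP, against every strategy that converges on all communicating MDPs. The strategy may have unlimited memory and may extract randomness from rewards and transitions. The matching strategy is model based. It cycles through the actions deterministically and uses bits only to time its tests.

Our second result is an analogue for random bits of the Lai–Robbins bound [10]. Fix $p>1$ and require $O(\epsilon^{-p})$ expected $\epsilon$-mistakes on every Bernoulli bandit, with a constant that may depend on the bandit. When the best action is unique, the least possible expected number of bits in $t$ steps is
$$\Big(\frac{1}{p-1}\sum_{a:\mu_a<\mu^*}\frac1{kl(\mu_a,\mu^*)}+o(1)\Big)\ln t\cdot\log_2\ln t .$$
This turns the impossibility result of [12] into an exact rate.

Several ideas come from earlier work. Cohen et al. [2] observed that a long exploratory excursion has to be randomized again at every step. Al Marjani, Garivier and Proutiere [1] showed that chains limit how fast forced exploration can decay. Our recurrent sets are unions of the end components of de Alfaro [4]. The comparison of weighted visit counts across a cut follows the analysis of simulated annealing by Connors and Kumar [3]. The link between bits and probabilities goes back to Knuth and Yao [8], and our bandit strategy uses the test of Honda and Takemura [6, 7].

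## 2 The Model

Fix finite sets $S$ and $A$ of states and actions, a start state, and a discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$.

**Definition 2.1** *An MDP gives each pair $(s,a)$ a reward distribution on $[0,1]$ and a next-state distribution $P(\cdot|s,a)$. It is communicating if every state can be reached from every other.*

As in [5], all our MDPs are communicating. The *gap* of a pair is $\Delta(s,a)=V^*(s)-Q^*(s,a)\in[0,H]$, and the pair is *optimal* if its gap is zero. We write $\Delta$ for the smallest positive gap.

A *strategy* is a deterministic procedure with access to a sequence of independent fair bits. At step $t$ it sees the history $F_t=(s_1,a_1,r_1,\dots,s_t)$, reads finitely many new bits, and outputs $a_t$. It may store and reuse old bits. Let $B_t$ be the number of bits read in the first $t$ steps, and let $\pi_t(a)=\Pr[a_t=a\mid F_t]$.

The *one-step loss* is $g_t=\sum_a\pi_t(a)\Delta(s_t,a)$, and the *loss* is
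$$\ell_t=V^*(s_t)-E\Big[\sum_{i\ge0}\gamma^ir_{t+i}\,\Big|\,F_t\Big]=\sum_{i\ge0}\gamma^iE[g_{t+i}\mid F_t].\tag{1}$$
Our lower bounds use only that $\ell_t\ge g_t$, so they also hold when the loss is measured by $g_t$.

**Definition 2.2** *A strategy is convergent if $\ell_t\to0$ with probability 1 on every communicating MDP. Let $T_\epsilon$ be the last step with $\ell_t>\epsilon$, or $0$ if there is none, and let $B(\epsilon)=B_{T_\epsilon}$.*

**Lemma 2.3** *With probability 1, $B_t\ge\sum_{i\le t}\log_2(1/\pi_i(a_i))$ for all $t$.*

**Proof:** For a history $h$, let $\Omega(h)$ be the set of bit sequences with which the strategy, given the states and rewards of $h$, outputs the actions of $h$. The MDP responds only to actions, so given $F_i$ the bit sequence is uniform on $\Omega(F_i)$. Hence $\prod_{i\le t}\pi_i(a_i)$ telescopes to the measure of $\Omega(F_{t+1})$. This set contains every sequence that begins with the $B_t$ bits actually read, so its measure is at least $2^{-B_t}$. **Q.E.D.**

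In statements that hold with probability 1, constants may depend on the MDP and on the run. For non-negative sequences we write $x\preceq y$ if there is a finite $C$ with $\sum_{i\le t}x_i\le C(1+\sum_{i\le t}y_i)$ for all $t$. We write $x\asymp y$ if also $y\preceq x$. We use two standard facts.

* **(A)** If $x\preceq y$ and $w$ is non-negative and non-increasing, then $wx\preceq wy$. This follows by summation by parts.
* **(B)** For any filtration $(\mathcal F_t)$ and events $Y_t\in\mathcal F_{t+1}$, we have $1_{Y_t}\asymp\Pr[Y_t\mid\mathcal F_t]$ with probability 1. This is Lévy's extension of the Borel–Cantelli lemmas [13, Theorem 12.15].

Finally, $\chi_t(s)$ is the indicator of $s_t=s$, and $\chi_t(s,a)$ is the indicator of $(s_t,a_t)=(s,a)$.

## 3 Recurrent Sets and Depth

The *graph* of a set $G$ of pairs has an edge $s\to s'$ whenever $(s,a)\in G$ and $P(s'|s,a)>0$. We call $G$ *recurrent* if every edge of its graph lies on a cycle of that graph.

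A union of recurrent sets is recurrent, so $G$ has a largest recurrent subset $\mathrm{rec}(G)$. It can be found by repeatedly deleting pairs that have an edge on no cycle. Let $S(G)$ be the set of states that have a pair in $G$.

**Definition 3.1** *Let $G_0$ be the set of optimal pairs, and for $i\ge0$ let*
$$L_i=\mathrm{rec}(G_i),\qquad G_{i+1}=G_0\cup\big(S(L_i)\times A\big).$$
*The depth $D$ of the MDP is the least $i$ with $L_i=S\times A$.*

**Lemma 3.2** *The sets $L_i$ increase with $i$, and $D\le|S|$. Moreover, $D=0$ exactly when all pairs are optimal.*

**Proof:** Monotonicity follows by induction from $G_0\subseteq G_1$. The last claim holds because $S\times A$ is recurrent.

Let $U=S(L_{i-1})$, with $U=\emptyset$ for $i=0$, and suppose $U\ne S$. Take a strongly connected component $Z$ of the graph of $G_i$ that has no outgoing edge. The pairs of $G_i$ at the states of $Z$ form a recurrent set, so $Z\subseteq S(L_i)$. If $Z\subseteq U$, then $Z$ is a proper subset of $S$ that is closed under all actions, which is impossible. Thus $S(L_i)$ is strictly larger than $U$. It follows that $S(L_{|S|-1})=S$ and $L_{|S|}=S\times A$. **Q.E.D.**

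If all transition probabilities are positive, as in the experiment of [5], then $D\le1$.

At the other extreme is a combination lock [9] on states $1,\dots,d$. The action *reset* pays $1/2$ and leads to state 1. The action *advance* pays $0$ and leads to the next state, cyclically. Here $S(L_i)=\{1,\dots,i+1\}$ for $i<d$, and $D=d$.

If *reset* instead leaves the state unchanged, then $D=1$, although $d-1$ sub-optimal actions are still needed to get from state 1 to state $d$. So the depth is not simply a distance.

The next lemma is used in both the lower and the upper bound. For a sequence $w$, let
$$E(w)=\Big\{(s,a):\sum_tw_t\chi_t(s,a)=\infty\Big\}.$$

**Lemma 3.3** *Under any strategy, with probability 1, the set $E(w)$ is recurrent for every non-negative non-increasing $w$. In particular, $w$ may depend on the whole run.*

**Proof:** Let $\chi_t(s,a,s')$ indicate that step $t$ executes $(s,a)$ and moves to $s'$. By (B), with probability 1, $\chi(s,a)\preceq\chi(s,a,s')$ whenever $P(s'|s,a)>0$. Fix such a run and any $w$.

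Let $(s,a)\in E(w)$ and $P(s'|s,a)>0$. Let $Z$ be the set of states reachable from $s'$ in the graph of $E(w)$, and suppose $s\notin Z$. Each transition $(s,a,s')$ is then an entry into $Z$. Between two entries there is an exit, and every exit uses a pair outside $E(w)$. Therefore
$$\chi(s,a)\preceq\sum_{(x,b)\notin E(w)}\chi(x,b).$$
By (A), $\sum_tw_t\chi_t(s,a)$ is finite, a contradiction. **Q.E.D.**

## 4 The Lower Bound

Throughout this section the strategy is convergent, and $M$ is an MDP of depth $D\ge1$ whose mean rewards are all less than 1. We first show that exploration cannot stop anywhere.

**Lemma 4.1** *With probability 1, every pair of $M$ is executed infinitely often.*

**Proof:** Suppose that with positive probability $s$ is visited infinitely often while $(s,a)$ is executed exactly $k$ times. Define $M'$ by changing only $(s,a)$. With probability $1-\eta$ its reward is replaced by 1, and independently, with probability $1-\eta$, its next state is replaced by $s$. For $\eta>0$ the MDP $M'$ is communicating.

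Repeating $a$ shows that $V^*_{M'}(s)\ge(1-\eta)/(1-\gamma(1-\eta))$. Since $V_M^*(s)<H$, this exceeds $V^*_M(s)$ for small $\eta$. A stationary policy that avoids $(s,a)$ has the same value in both MDPs. Hence $a$ is the only optimal action at $s$ in $M'$.

Convergence on $M'$ now gives $\pi_t(a)\to1$ along the visits to $s$. By (B), with probability 1 in $M'$, infinitely many visits to $s$ imply infinitely many executions of $(s,a)$.

Couple the two MDPs, using the same bits and the same underlying outcomes. With probability $\eta^{2k}$, independently of the run in $M$, nothing is replaced in the first $k$ executions of $(s,a)$. On the supposed event the two runs then coincide, which is a contradiction.

So all actions are executed infinitely often at every state that is visited infinitely often. The set of these states is closed under all actions, and therefore equals $S$. **Q.E.D.**

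Let $\bar\ell_t=\sup_{i\ge t}\ell_i$, so that $\bar\ell_t>\epsilon$ exactly when $t\le T_\epsilon$. Let $\sigma_t$ indicate that the pair executed at step $t$ is sub-optimal.

**Lemma 4.2** *With probability 1, $\sum_t\sigma_t\,\bar\ell_t^{\,D-1}=\infty$.*

**Proof:** For an integer $c\ge0$ let $E_c=E(\bar\ell^{\,c})$. These sets are recurrent by Lemma 3.3, and $E_0=S\times A$ by Lemma 4.1.

If $(s,a)$ is sub-optimal, then $\pi_t(a)\le\bar\ell_t/\Delta$ at every visit to $s$. By (B), $\chi(s,a)\preceq\bar\ell\,\chi(s)$. By (A), if such a pair lies in $E_c$ then $s\in S(E_{c+1})$. That is,
$$E_c\subseteq G_0\cup\big(S(E_{c+1})\times A\big).\tag{2}$$

Suppose that the sum in the lemma is finite. Then $E_{D-1}\subseteq G_0$, and so $E_{D-1}\subseteq L_0$. Whenever $E_{c+1}\subseteq L_i$, inclusion (2) gives $E_c\subseteq G_{i+1}$, and so $E_c\subseteq L_{i+1}$. By induction $S\times A=E_0\subseteq L_{D-1}$, contrary to the definition of $D$. **Q.E.D.**

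It remains to charge each sub-optimal action for the bits that made it unlikely.

**Theorem 4.3** *Consider a convergent strategy and an MDP of depth $D\ge1$ whose mean rewards are less than 1. With probability 1,*
$$\limsup_{\epsilon\to0}\frac{B(\epsilon)}{\log_2(1/\epsilon)}\ge1 .$$
*If $D\ge2$ then, with probability 1,*
$$\sum_{j\ge1}\frac{B(2^{-j})}{j\,2^{j(D-1)}}=\infty ,\tag{3}$$
*and in particular $B(\epsilon)\ge\epsilon^{-(D-1)}/(\ln\ln(1/\epsilon))^2$ for arbitrarily small $\epsilon$.*

**Proof:** At a step with $\sigma_t=1$ we have $0<\pi_t(a_t)\le\ell_t/\Delta$. For $\epsilon=\ell_t/2$, Lemma 2.3 gives $B(\epsilon)\ge\log_2(\Delta/2\epsilon)$. There are infinitely many such steps and $\ell_t\to0$, which proves the first claim.

Let $x_j$ be the number of steps with $\sigma_t=1$ and $2^{-j}<\bar\ell_t\le2^{1-j}$. All of them occur by time $T_{2^{-j}}$, which is finite. Lemma 4.2 gives $\sum_jx_j2^{-j(D-1)}=\infty$. For large $j$, Lemma 2.3 gives
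$$B(2^{-j})\ge x_j\log_2(2^{j-1}\Delta)\ge x_j\,j/2 .$$
This proves (3). Since $\sum_{j\ge2} 1/(j\ln^{3/2}j)$ converges, $B(2^{-j})\ge2^{j(D-1)}/\ln^{3/2}j$ for infinitely many $j$. **Q.E.D.**

The bound can also be expressed in terms of time.

**Corollary 4.4** *In the setting of Theorem 4.3, let $D\ge2$ and $\beta>0$. If $\ell_t=O(t^{-\beta})$ with probability 1, then with probability 1 we have $B_t\ge t^{\beta(D-1)}/(\ln\ln t)^2$ for infinitely many $t$.*

**Proof:** We have $T_{2^{-j}}\le C2^{j/\beta}$ for some finite $C$. Apply the last inequality of the previous proof with $t=\lceil C2^{j/\beta}\rceil$. **Q.E.D.**

For comparison, $\epsilon_t$-greedy exploration with $\epsilon_t=t^{-1/d}$ makes about $t^{1-1/d}$ random moves in $t$ steps. On the lock with $d\ge2$ states, any convergent strategy with loss $O(t^{-1/d})$ has infinitely often read that many bits, up to the factor $(\ln\ln t)^2$.

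## 5 Timed Exploration

In this section we describe a strategy, *timed exploration*, that meets Theorem 4.3. Its only random ingredient is a timer.

To draw a *timer of scale $j$*, let $m=2^j$. Read bits until the first 1 appears, and let $i$ be their number. Read $j$ more bits to choose $r$ uniformly in $\{1,\dots,m\}$. The timer rings at its tick number $(i-1)m+r$.

A timer costs $j$ bits plus a geometric number of bits with mean 2, and its expected length is at most $2^{j+1}$ ticks. Given that it has not rung yet, it rings at the $r$th tick of a block of $m$ ticks with probability
$$\frac1{2m-r+1}\in[\,2^{-j-1},\,2^{-j}\,].\tag{4}$$

Different actions must be tested at different frequencies. Define
$$\lambda(s,a)=\min\{i:(s,a)\in L_i\},\qquad\lambda(s)=\min_a\lambda(s,a),\qquad e(s,a)=\lambda(s,a)-\lambda(s).$$
Every state has an action with $e=0$. A pair outside $G_0$ has $e\ge1$, because it can lie in $L_i$ only if its state lies in $S(L_{i-1})$.

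A *plan* consists of estimates of the depth and of $e$, computed as follows. If some pair is untried, or the empirical MDP is not communicating, set $\hat D=0$ and $e\equiv0$. Otherwise let $k$ be the least number of samples of any pair. Apply the definitions above to the empirical MDP, taking as $G_0$ the pairs with empirical gap at most $k^{-1/4}$, and let $\hat D$ be the resulting depth. Lemma 3.2 applies to this $G_0$ too, since its proof needs only that every state has a pair in $G_0$.

Call $f:\mathbb N\to(0,1]$ *regular* if $f(j)$ is non-increasing and $jf(j)$ is non-decreasing. The strategy has as a parameter a regular $f$ with $\sum_jf(j)/j=\infty$, for example $f\equiv1$. It keeps a plan and a scale $j$, initially 2, and works in rounds.

1. If $\hat D=0$, the round is a single step. Otherwise the round begins by drawing timers number $1,\dots,\hat D$, of scales $j,2j,\dots,\hat Dj$, and it ends with the step in which one of them rings.
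2. At each visit to a state $s$, the *candidate* $a$ is the next action in a cyclic order kept at $s$. If $e(s,a)=0$, execute $a$. Otherwise timer number $e(s,a)$ ticks. Execute $a$ if it rings, and a fixed action with $e=0$ if it does not.
3. At the end of a round, update the scale. If $\hat D=1$, replace $j$ by $j^2$. If $\hat D\ge2$, increase $j$ by one provided that at least $f(j)2^{j(\hat D-1)}/j$ rounds have been completed at scale $j$.
4. Then recompute the plan if, since it was last computed, every pair has been executed or some transition $(s,a,s')$ has occurred for the first time.

A ring is visible in the history, as the execution of an action with $e\ge1$. So the history determines the plan, the scale and the ticks, and (4) gives the probability of a ring conditioned on the history. Let $u_t=2^{-j}$, where $j$ is the scale at step $t$. This sequence is non-increasing.

**Lemma 5.1** *On every communicating MDP, with probability 1, timed exploration recomputes its plan infinitely often and executes every pair infinitely often.*

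**Proof:** We start with an observation. If there are only finitely many ticks, then from some step on every candidate is executed. The states visited infinitely often are then closed under all actions. So every pair is a candidate, and is executed, infinitely often.

A round that never ends has $\hat D\ge1$ and finitely many ticks. Its plan has a pair with $e\ge1$, and by the observation this pair causes infinitely many ticks. Hence every round ends.

Only finitely many transitions can be new, so it suffices to show that the plan is recomputed infinitely often. Suppose instead that some plan is final. Then its empirical MDP contains every transition that ever occurs, and some pair is executed only finitely often. By the observation, $\hat D\ge1$. Below, $L_i$, $\lambda$ and $e$ refer to the final plan.

By rule 3 and $\sum_j f(j)/j=\infty$, the sum of $u_t^{\hat D-1}$ over the steps with a ring is infinite. A step has a ring with conditional probability at most $u_t$. So (B) and (A) give
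$$\sum_tu_t^{\hat D}=\infty .\tag{5}$$

Each action is the candidate at every $|A|$th visit to $s$. If $e(s,a)=0$, it is executed at all these visits. If $e(s,a)\ge1$, it is executed only at these visits, with conditional probability between $u_t^{e(s,a)}/2$ and $u_t^{e(s,a)}$. In both cases (A) and (B) give
$$\chi(s,a)\asymp u^{e(s,a)}\chi(s).$$
Let $Z=\{s:\sum_tu_t^{\hat D-\lambda(s)}\chi_t(s)=\infty\}$, which is non-empty by (5). Applying (A) once more, for every pair,
$$s\in Z\iff(s,a)\in E\big(u^{\hat D-\lambda(s,a)}\big).\tag{6}$$

Suppose $Z\ne S$. Let $i$ be the least value of $\lambda$ among pairs that have an empirical edge between $Z$ and its complement, in either direction. Since $L_i$ is recurrent, some pair with $\lambda=i$ has an edge leaving $Z$. By (6) this pair lies in $E(u^{\hat D-i})$.

By Lemma 3.3, that set also contains a pair $(s',a')$ with $s'\notin Z$ and with an edge into $Z$ in the true MDP. This pair is executed infinitely often, so the edge occurs and is therefore an empirical edge. Hence $\lambda(s',a')\ge i$, and $(s',a')\in E(u^{\hat D-\lambda(s',a')})$. Now (6) gives $s'\in Z$, a contradiction.

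Thus $Z=S$. By (6) every pair is executed infinitely often, so the plan cannot be final. **Q.E.D.**

**Theorem 5.2** *Timed exploration is convergent. On every communicating MDP of depth $D\ge1$, with probability 1,*
$$B(\epsilon)\le(1+o(1))\log_2(1/\epsilon)\quad\text{if }D=1,\qquad B(2^{-n})=O\big(f(n)\,2^{n(D-1)}\big)\quad\text{if }D\ge2 .$$

**Proof:** If $D=0$ the loss is always zero, so let $D\ge1$. By Lemma 5.1, $k\to\infty$. Hoeffding's inequality and the Borel–Cantelli lemma show that the empirical rewards and transition probabilities have error $O(k^{-1/3})$. By contraction, the same holds for the empirical gaps. So from some round on, the plan is computed from the true graph and the true optimal pairs, and $\hat D=D$.

Consider a step $t$ in a round of scale $j$ whose plan is correct. All actions before the next ring are optimal. By (4), given $F_t$, this ring occurs by step $t+i$ with probability at most $(i+1)2^{-j}$. Therefore, by (1),
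$$\ell_t\le H\sum_{i\ge0}\gamma^i(i+1)2^{-j}=H^32^{-j}.$$
The scale tends to infinity, so $\ell_t\to0$. Moreover, apart from finitely many initial rounds, only rounds of scale at most $J=\lceil\log_2(H^3/\epsilon)\rceil$ contribute to $B(\epsilon)$. By the strong law, the geometric parts of the first $N$ timers use $O(N)$ bits in total.

If $D=1$, each round draws one timer and the scale is then squared. The total is at most $J+O(\sqrt J)$.

If $D\ge2$, scale $j$ has $\lceil f(j)2^{j(D-1)}/j\rceil$ rounds, and the scales of the timers in each round sum to $O(j)$. The total is
$$O\Big(J^2+\sum_{j\le J}f(j)2^{j(D-1)}\Big)=O\big(f(J)2^{J(D-1)}\big),$$
where we used $f(j)\le Jf(J)/j$. For $\epsilon=2^{-n}$ we have $n\le J\le n+O(1)$, so $f(J)\le f(n)$ and the claim follows. **Q.E.D.**

Theorems 4.3 and 5.2 together give an exact test.

**Corollary 5.3** *Let $M$ have depth $D\ge2$ and mean rewards less than 1, and let $f$ be regular. There is a convergent strategy with $B(2^{-j})=O(f(j)2^{j(D-1)})$ on $M$, with probability 1, if and only if $\sum_jf(j)/j=\infty$.*

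Timers work because the bits they store are not part of the history. One may prefer to judge a strategy given everything it knows. Say that the bits are *public* if $F_t$, in the definitions of $\pi_t$ and $\ell_t$, also includes the bits read before step $t$. This raises the exponent by exactly one.

**Theorem 5.4** *With public bits, on an MDP of depth $D\ge1$ whose mean rewards are less than 1, every convergent strategy has $\sum_jB(2^{-j})2^{-jD}=\infty$ with probability 1. There is a convergent strategy that has $B(\epsilon)=O(\epsilon^{-D}\ln(1/\epsilon))$, with probability 1, on every MDP of depth $D\ge1$.*

**Proof:** The proofs of Lemmas 4.1 and 4.2 are unchanged. Let $q_t=E[\sigma_t\mid F_t]$, so that $q_t\le\bar\ell_t/\Delta$. By Lemma 4.2, (B) and (A), the sum of $\bar\ell_t^{\,D}$ over the steps with $q_t>0$ is infinite. Eventually $q_t<1$, and a step with $0<q_t<1$ must read a new bit. Grouping the steps by the size of $\bar\ell_t$, as in Theorem 4.3, proves the lower bound.

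For the upper bound, make two changes to timed exploration. A tick of timer $e$ now reads new bits until it sees either a 0 or $ej$ ones, and it rings in the second case. In rule 3, for $\hat D\ge1$, increase $j$ by one provided that at least $2^{j\hat D}$ ticks have occurred at scale $j$. Rounds still end, ring probabilities still lie in the range (4), and (5) is immediate. So Lemma 5.1 and the bound $\ell_t\le H^32^{-j}$ still hold.

Under a correct plan, $j2^{jD}$ consecutive ticks pass without a ring with probability at most $e^{-j}$. By the Borel–Cantelli lemma, every large scale $j$ has at most $(j+1)2^{jD}$ ticks. Each tick reads at most one 0, so by the strong law the number of bits is at most a constant times the number of ticks. Summing over $j\le J$ gives the claim. **Q.E.D.**

## 6 Expected Mistakes in Bandits

We now ask for more than convergence, and count bits as a function of time. A *Bernoulli bandit* is an MDP with one state and $K\ge2$ actions, whose rewards are Bernoulli with means $\mu_a\in(0,1)$. Let $\mu^*$ be the largest mean, let $kl$ be the Bernoulli Kullback–Leibler divergence, and put
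$$C^*=\sum_{a:\mu_a<\mu^*}\frac1{kl(\mu_a,\mu^*)} .$$

Fix $p>1$, and let $N_\epsilon$ be the number of steps with $g_t>\epsilon$. A strategy is *$p$-efficient* if $E[N_\epsilon]=O(\epsilon^{-p})$ on every $K$-action Bernoulli bandit, with a constant that may depend on the bandit. As in Section 2, bits are not part of the history.

Counting the steps with $\ell_t>\epsilon$ gives the same notion. One direction follows from $g_t\le\ell_t$. For the other, put $\theta=\epsilon/2H$. By (1), $\ell_t\le\epsilon/2+\sum_i\gamma^iE[(g_{t+i}-\theta)_+\mid F_t]$. So the expected number of steps with $\ell_t>\epsilon$ is at most
$$\theta^{-1}E\sum_t(g_t-\theta)_+=\theta^{-1}\int_\theta^1E[N_x]\,dx=O(\epsilon^{-p}).$$

A $p$-efficient strategy may have polynomial regret, so the bound of [10] does not apply directly. Its proof can nevertheless be adapted. Let $n_a(t)$ be the number of executions of $a$ in $t$ steps.

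**Lemma 6.1** *For a $p$-efficient strategy and a sub-optimal action $a$, $E[n_a(t)]\ge(1-o(1))\ln t/kl(\mu_a,\mu^*)$.*

**Proof:** Let $\Pr'$ refer to the bandit in which $\mu_a$ is replaced by some $\mu'\in(\mu^*,1)$. In that bandit, a step with $\pi_i(a)<1/2$ has $g_i>(\mu'-\mu^*)/2$. By Markov's inequality, there are more than $t/4$ such steps with probability $O(1/t)$. Otherwise $\sum_{i\le t}\pi_i(a)\ge3t/8$. Chebyshev's inequality for the martingale $n_a(t)-\sum_{i\le t}\pi_i(a)$ then gives $\Pr'[n_a(t)\le t/4]=O(1/t)$.

Fix $\eta\in(0,1)$ and let $x=(1-\eta)\ln t/kl(\mu_a,\mu')$. Let $\Lambda_n$ be the log-likelihood ratio of $\mu_a$ against $\mu'$ for the first $n$ rewards of $a$. A change of measure gives
$$\Pr[n_a(t)\le x]\le\Pr\Big[\max_{n\le x}\Lambda_n>(1-\eta/2)\ln t\Big]+t^{1-\eta/2}\,{\Pr}'[n_a(t)\le x].$$
The first term tends to zero by the strong law, and the second is $O(t^{-\eta/2})$. Now let $\eta\to0$ and $\mu'\to\mu^*$. **Q.E.D.**

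The matching strategy first executes each action once. After that, the *leader* is the action with the largest empirical mean. Another action $a$, with $n$ samples and empirical mean $\hat\mu_{a,n}$, is *due* at step $t$ if
$$n\cdot kl(\hat\mu_{a,n},\hat\mu_{\text{leader}})\le\ln t .$$

Each action has its own sequence of timers. The $n$th has scale $j_n=\lceil\log_2(n+1)/(p-1)\rceil$ and is drawn when first needed. If some actions are due, the one that has received the fewest ticks receives a tick. If its timer rings, this action is executed and moves on to its next timer. In every other case the leader is executed. All ties are broken by index. Rings are again visible in the history.

Consider a bandit with a sub-optimal action, and fix $0<\eta<\Delta/2$. Call a step *bad* if the leader is sub-optimal, or if its empirical mean differs from its true mean by more than $\eta$. Let $\tau_{a,n}$ be the total length of the first $n$ timers of $a$, so that $E[\tau_{a,n}]=O(n^{p/(p-1)})$. In the analysis we may regard all timers and all rewards as drawn independently in advance.

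**Lemma 6.2** *The expected number of bad steps is finite.*

**Proof:** The leader is always executed with conditional probability at least $1/2$. So the expected number of steps at which its empirical mean is off by more than $\eta$ is at most $2\sum_{a,n}\Pr[|\hat\mu_{a,n}-\mu_a|>\eta]$, which is finite.

At any other bad step, all empirical means are at most $\nu=\mu^*-\eta$. Fix an optimal action $b$, and count these steps while $b$ has exactly $n$ samples. Writing $y=\hat\mu_{b,n}$, there are none unless $y\le\nu$. At most $e^{n\,kl(y,\nu)}$ of them have $\ln t<n\,kl(y,\nu)$, and at the others $b$ is due.

Action $b$ has had fewer than $n$ rings, and so fewer than $\tau_{b,n}$ ticks. Whenever it is due, the tick therefore goes to an action with fewer than $\tau_{b,n}$ ticks. This can happen at most $K\tau_{b,n}$ times.

For each possible value $y\le\nu$ we have $\Pr[\hat\mu_{b,n}=y]\le e^{-n\,kl(y,\mu^*)}$. Also $kl(y,\mu^*)-kl(y,\nu)\ge kl(\nu,\mu^*)$, since the left side decreases in $y$. Together with the Chernoff bound for $\Pr[\hat\mu_{b,n}\le\nu]$, this bounds the expected count by
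$$\sum_n\big(n+1+K\,E[\tau_{b,n}]\big)\,e^{-n\,kl(\nu,\mu^*)}<\infty .$$
**Q.E.D.**

**Theorem 6.3** *Let $p>1$. Every $p$-efficient strategy satisfies, on every Bernoulli bandit,*
$$\liminf_{t\to\infty}\frac{E[B_t]}{\ln t\cdot\log_2\ln t}\ge\frac{C^*}{p-1}.$$
*The strategy above is $p$-efficient, and on every Bernoulli bandit with a unique best action its ratio converges to $C^*/(p-1)$.*

**Proof:** We may assume that some action is sub-optimal.

For the lower bound, fix $\xi\in(0,1)$ and let $\theta=(\ln t)^{-(1-\xi)/(p-1)}$. The expected number of sub-optimal actions executed at steps with $g_i>\theta$ is at most
$$\frac1\Delta E\sum_ig_i1_{\{g_i>\theta\}}=\frac1\Delta\Big(\theta E[N_\theta]+\int_\theta^1E[N_x]\,dx\Big)=O(\theta^{1-p})=o(\ln t).$$
By Lemma 6.1, the expected number of other sub-optimal actions in the first $t$ steps is at least $(C^*-o(1))\ln t$. Each of them has $\pi_i(a_i)\le\theta/\Delta$. Lemma 2.3 gives $E[B_t]\ge(C^*-o(1))\ln t\cdot\log_2(\Delta/\theta)$. Letting $\xi\to0$ proves the bound.

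Next we check that the strategy is $p$-efficient. At a step that is not bad, $g_t$ is at most the probability of a ring. For an $n$th timer this is at most $(n+1)^{-1/(p-1)}$. So $N_\epsilon$ is at most $K$, plus the number of bad steps, plus $\sum_a\tau_{a,n}$ with $n=\lceil\epsilon^{-(p-1)}\rceil$. Its expectation is $O(\epsilon^{-p})$.

Finally, let the best action be unique. Put $x_a=\ln t/kl(\mu_a+\eta,\mu^*-\eta)$ for sub-optimal $a$, and $x_a=0$ for the best action. Suppose that a timer of $a$ rings at one of the first $t$ steps, that this step is not bad, and that $a$ has $n$ samples. Then $a$ is sub-optimal, and either $n\le x_a$ or $\hat\mu_{a,n}>\mu_a+\eta$.

Every ring adds a sample. So, by Lemma 6.2 and Hoeffding's inequality, at most $x_a+Y$ timers of $a$ are drawn in $t$ steps, where $Y$ does not depend on $t$ and $E[Y]<\infty$. The first $\lfloor x_a\rfloor$ of them have scale at most $\log_2\ln t/(p-1)+O(1)$, and the rest have scale at most $j_t=O(\ln t)$. The geometric parts add two expected bits per timer. Therefore
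$$E[B_t]\le\frac{\log_2\ln t}{p-1}\sum_ax_a+O(\ln t).$$
Letting $\eta\to0$ completes the proof. **Q.E.D.**

## References

[1] A. Al Marjani, A. Garivier, and A. Proutiere. Navigating to the best policy in Markov decision processes. In *NeurIPS*, 2021.

[2] M. K. Cohen, E. Catt, and M. Hutter. A strongly asymptotically optimal agent in general environments. In *IJCAI*, 2019.

[3] D. P. Connors and P. R. Kumar. Simulated annealing type Markov chains and their order balance equations. *SIAM J. Control and Optimization*, 27(6):1440–1461, 1989.

[4] L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University, 1997.

[5] E. Even-Dar and Y. Mansour. Convergence of optimistic and incremental Q-learning. In *NIPS*, 2001.

[6] J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. In *COLT*, 2010.

[7] J. Honda and A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *JMLR*, 16:3721–3756, 2015.

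[8] D. E. Knuth and A. C. Yao. The complexity of nonuniform random number generation. In *Algorithms and Complexity: New Directions and Recent Results*. Academic Press, 1976.

[9] S. Koenig and R. G. Simmons. Complexity analysis of real-time reinforcement learning. In *AAAI*, 1993.

[10] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6:4–22, 1985.

[11] T. Lattimore and M. Hutter. Asymptotically optimal agents. In *ALT*, 2011.

[12] N. Sukenik and N. Merlis. Expected sample complexity in multi-armed bandits. arXiv:2610.09929, 2026.

[13] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
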